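# MINIMAX ESTIMATION OF MULTIVARIATE EXTREMAL DEPENDENCE: THE RATE AT EVERY POINT OF THE SIMPLEX

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We observe $n$ independent copies of a $d$-variate vector with an extreme-value copula and unknown continuous margins. For every $d$ and every point of the simplex, we determine the minimax absolute error for the value of the Pickands dependence function, up to powers of $\log(nd)$ and without smoothness assumptions. For the extremal coefficient divided by $d$, with $d\le n$, the rate is $n^{-1/2}+d/n$, whereas the classical moment estimators can have asymptotic standard error of order at least $\sqrt{d/n}$. The rate is attained by a new rank-based estimator, for which we do not claim an efficient algorithm.

2020 *Mathematics Subject Classification.* Primary 62G32; Secondary 62G05, 62C20.

*Key words and phrases.* Extreme-value copula, Pickands dependence function, extremal coefficient, ranks, minimax rate, high dimension.

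## 1. INTRODUCTION

A copula separates the dependence within a random vector from its margins. When the margins are unknown, however, all $d$ of them contribute to the error of an estimated dependence measure. We ask how much of this error is unavoidable for extreme-value copulas.

Let $X=(X_1,\dots,X_d)$ have continuous marginal distribution functions (df's) $F_j$ and copula
$$C(u_1,\dots,u_d)=\exp\{-\ell(-\log u_1,\dots,-\log u_d)\}.$$
It is an extreme-value copula when the stable tail dependence function $\ell$ is homogeneous of order one. In that case
$$\ell(x)=\mathbb E\max_j x_jY_j,\qquad x\in[0,\infty)^d,\tag{1}$$
for some nonnegative random variables $Y_j$ with $\mathbb EY_j=1$ (see Falk [5]). Thus $\ell$ is convex and $|\ell(x)-\ell(y)|\le\|x-y\|_1$. Its restriction to the simplex $\mathcal S_{d-1}=\{w\ge0:\sum_jw_j=1\}$ is the Pickands dependence function $A$. At the barycentre, $A(1/d,\dots,1/d)=\theta/d$, where $\theta=\ell(1,\dots,1)$ is the extremal coefficient.

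The classical estimators of $A$ are those of Pickands ([17]) and of Capéraà, Fougères and Genest ([3]), the latter abbreviated CFG. Their rank-based versions were studied by Genest and Segers ([7]) and Gudendorf and Segers ([11]). Ferreira ([6]) proposed a third moment estimator in arbitrary dimensions, called FF, which is closely related to the madogram estimators of Naveau *et al.* ([16]) and Marcon *et al.* ([15]). These works keep $d$ fixed, and in dimension two ranks can even reduce the asymptotic variance (Genest and Segers [8]). Finite-sample bounds for the empirical stable tail dependence function, under a domain-of-attraction condition, are given by Goix *et al.* ([10]) and Bücher *et al.* ([1]). All of these results concern particular estimators, and leave open the best attainable accuracy.

Here we study the minimax risk
$$R_n(w)=\inf_{\widehat A}\ \sup_{C,F_1,\dots,F_d}\mathbb E|\widehat A-A(w)|.$$
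The infimum is over all estimators based on $n$ independent copies of $X$. The supremum is over all extreme-value copulas and all continuous margins.

To describe the answer, sort the weights as $w_{(1)}\le\dots\le w_{(d)}$ and divide $(0,1]$ into consecutive half-open intervals of these lengths. Let $q$ be the function equal to $w_{(j)}$ on the $j$th interval. Put $u_0=\min(1/2,\,1-\max_jw_j)$ and
$$r_n(w)=\int_0^{u_0}\min\left\{1,\ \frac1{nq(u)}+\sqrt{\frac{q(1-u)}{nq(u)}}\right\}du .$$
We prove that, for all $n\ge2$, $d\ge2$ and $w\in\mathcal S_{d-1}$,
$$\frac{r_n(w)}{\log^9(nd)}\ \lesssim\ R_n(w)\ \lesssim\ r_n(w)\log^4n.\tag{2}$$
Throughout, $\lesssim$, $\asymp$ and $O(\cdot)$ involve absolute constants only.

At the barycentre, $r_n(w)\asymp\min(1,\,n^{-1/2}+d/n)$. Up to logarithms, $\theta/d$ can therefore be estimated at the parametric rate until $d$ reaches $\sqrt n$, and no further. More generally, spread half of the weight evenly over $h\le d/2$ coordinates and half evenly over the others. Then
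$$r_n(w)\asymp\min\left(1,\ \sqrt{\frac d{hn}}+\frac dn\right).$$
With known margins, in contrast, the risk is $O(n^{-1/2})$ for every $d$ and $w$.

In Section 2 we construct the estimator and prove the upper bound in (2). Section 3 contains the lower bound and a comparison with the classical estimators. Limitations are discussed in Section 4.

## 2. ESTIMATION OF THE PICKANDS DEPENDENCE FUNCTION

Let $X_1,X_2,\dots$ now denote the observed vectors and put $V_{i,j}=-\log F_j(X_{i,j})$, so that $\mathbb P(V_i>x)=e^{-\ell(x)}$. The variable $\xi_i=\min_jV_{i,j}/w_j$ is exponential with rate $A(w)$, which gives the assertion about known margins. The Pickands, CFG and FF estimators use the sample means of $\xi_i$, $\log\xi_i$ and $e^{-\xi_i}$, with empirical df's in place of the $F_j$. At the barycentre they may rest on only about $n/d$ values of each coordinate.

If each coordinate is kept with probability $2^{-k}$, one can use $2^k$ times as many values of the remaining ones. Their margins are then estimated more precisely, but the dependence function has changed. We shall use convexity and homogeneity to carry the precision from level $k$ to level $k-1$. Geometric subsampling of coordinates is familiar from streaming algorithms (Indyk and Woodruff [12]), and the final telescoping sum is in the spirit of multilevel Monte Carlo (Giles [9]).

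In this section we use $2n$ observations, with $n\ge3$, and write $L=\log n$. This only affects constants: $r_{\lfloor n/2\rfloor}\le3r_n$, and for bounded $n$ the estimator $1$ has error at most $2u_0\lesssim r_n(w)$. For a set $S$ of coordinates, $x_S$ is the vector $x$ with zeros outside $S$, and $w(S)=\sum_{j\in S}w_j$. Until Theorem 2.5 we work under the following condition, where $c_0$ is a large absolute constant.

- **(A)** $K\ge0$ is an integer, $\sum_jw_j\le1$, and $c_0L/n\le w_j\le2^{-K}$ for all $j$.

In particular, $d\le n$ and $2^K\le n$.

Let $Q_j(z)$ be the $\lfloor n(1-e^{-z})\rfloor$th smallest of $V_{1,j},\dots,V_{n,j}$, or zero if this index is zero. Write $Q(z)=(Q_j(z_j))_j$. Let $P_n$ and $P_n'$ be the empirical measures of $V_1,\dots,V_n$ and of $V_{n+1},\dots,V_{2n}$, and let $P$ be the law of $V_1$. Define
$$\ell_n(x)=-\log\{n^{-1}+P_n(V>x)\},\qquad \widehat\ell(z)=\ell_n(Q(z)),$$
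$$\widetilde\ell(z)=-\log\{n^{-1}+P_n'(V>Q(z))\}.$$
Both $\widehat\ell$ and $\widetilde\ell$ are functions of the ranks.

At level $k\in\{0,\dots,K\}$, put $v_j=2^kw_j$ and $h_j=L/(nv_j)$. Let $H_k(b)$ be the set of curves $x:[1,2]\to[0,\infty)^d$ with nondecreasing coordinates for which $e_j(s)=x_j(s)/v_j-s$ satisfies
$$|e_j(s)|\le b\sqrt{h_j},\qquad |e_j(s)-e_j(t)|\le b\left(\sqrt{h_j|s-t|}+h_j\right).$$
If $b^2\le c_0$, such a curve has $x_j\le3v_j\le3$. We average over curves by
$$\langle x\rangle_k=\frac{2^{1-k}}3\int_1^2x(s)\,ds,$$
so that the curve $s\mapsto2^ksy$ has average $y$.

**Lemma 2.1.** *There are absolute constants $1\le b_1\le b_2\le b_3\le b_4$ with the following property. Assume (A), with $c_0\ge4b_4^2$ large enough, and put*
$$D_k=\left\{y:\ |y_j-w_j|\le b_2\sqrt{2^{-k}w_jL/n}\ \text{ for all }j\right\}.$$
*With probability $1-O(n^{-2})$, for all $k\le K$:*

1. *if $z\in H_k(b_3)$, then $Q(z)\in H_k(b_4)$;*
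2. *if $z\in H_k(b_1)$, then $\langle Q(z)\rangle_k\in D_{k+1}$;*
3. *for each $y\in D_k$ there is $z^y\in H_k(b_3)$ with $|Q_j(z^y_j(s))-2^ksy_j|\lesssim L/n$ for all $j,s$, and $z^w\in H_k(b_1)$.*

*Proof.* By Rényi's representation, the spacings of the ordered $V_{i,j}$ are independent exponentials with means $1/n,1/(n-1),\dots$. Those used by $Q_j$ on $[0,4]$ have means $O(1/n)$, and $\mathbb EQ_j(z)=z+O(1/n)$ there. Apply Bernstein's inequality and a union bound over $j$ and pairs of indices. With probability $1-O(n^{-2})$,
$$|Q_j(z)-Q_j(z')-(z-z')|\lesssim\sqrt{\Delta L/n}+L/n,\qquad z,z'\in[0,4],\tag{3}$$
where $\Delta=|z-z'|$. This implies $|z-z'|\lesssim|Q_j(z)-Q_j(z')|+L/n$, so (3) also holds with $\Delta=|Q_j(z)-Q_j(z')|$. Moreover, the jumps of $Q_j$ on $[0,4]$ are $O(L/n)$, and $Q_j(4)\ge3$.

Let $z$ be a nondecreasing curve in $[0,4]^d$, and let $1\le b\le\sqrt{c_0}$. If one of $z$ and $Q(z)$ lies in $H_k(b)$, its $j$th coordinate is at most $3v_j$ and has increments at most $2v_j|s-t|+2b^2L/n$. By (3), the other curve lies in $H_k(cb)$, with $c$ absolute.

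Take $z_j^y(s)=\min\{z:Q_j(z)\ge2^ksy_j\}$. The bound on the jumps gives the approximation in assertion 3. It also gives $Q(z^w)\in H_k(O(1))$ and $Q(z^y)\in H_k(2b_2+O(1))$. Now choose successively $b_1$ for $z^w$, $b_2$ for assertion 2, $b_3$ for $z^y$, $b_4$ for assertion 1, and finally $c_0$. $\square$

The boxes $D_k$ decrease with $k$ and lie in $\prod_j[w_j/2,3w_j/2]$. The next lemma shows that differences between curves are estimated with an error of order $1/n$ per coordinate, up to logarithms.

**Lemma 2.2.** *Under (A), with probability $1-O(n^{-2})$, for all $k\le K$, all $S$ and all $x\in H_k(b_4)$,*
$$\left|\int_1^2\big\{(\ell_n-\ell)(x_S(s))-(\ell_n-\ell)(sv_S)\big\}\,ds\right|\lesssim e^{6v(S)}\frac{|S|L^2}n.$$

*Proof.* Fix $k$ and $S\ne\emptyset$, and put $\alpha(x)=(P_n-P)(V>x_S)$. The Vapnik–Chervonenkis inequality (Devroye *et al.* [4], Theorem 12.5) gives
$$\mathbb P(\sup|\alpha|>t)\le8(n+1)^{|S|}e^{-nt^2/32}.$$
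Thus $\sup|\alpha|\lesssim\sqrt{|S|L/n}$, except with probability $n^{-10|S|}$. We also have
$$|\log u-(u-1)|\lesssim L(u-1)^2,\qquad u\ge1/n.\tag{4}$$
Apply this with $u=1+e^{\ell(x_S)}(\alpha(x)+1/n)$. Note that $\ell(x_S(s))\le3v(S)$ and
$$|\ell(x_S(s))-\ell(sv_S)|\lesssim\sqrt{|S|v(S)L/n}.$$
With $\omega(s)=e^{\ell(sv_S)}$ we obtain
$$(\ell_n-\ell)(x_S(s))=-\omega(s)\alpha(x(s))+O\big(e^{6v(S)}|S|L^2/n\big).\tag{5}$$

We next invert the curve. Extend $e_j$ to $\mathbb R$ by its values at $1$ and $2$, and put $\sigma_j(u)=\sup\{s:s+e_j(s)<u\}$. The jumps of $e_j$ are $O(h_j)$, so $\sigma_j(u)-u=-e_j(\sigma_j(u))+O(h_j)$. The increment bound on $e_j$ then gives $|\sigma_j(u)-\sigma_j(u')|\lesssim|u-u'|+h_j$. Hence $\delta_j(u)=(\sigma_j(u)-u)\mathbb 1(u\le3)$ satisfies
$$|\delta_j(u)|\lesssim\sqrt{h_j},\qquad|\delta_j(u)-\delta_j(u')|\lesssim\sqrt{h_j|u-u'|}+h_j,\qquad u,u'\in[0,3].\tag{6}$$

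For a generic observation $V$, put $U_j=V_j/v_j$. The function $\Phi(t)=e^{-2v(S)}\int_1^2\omega(s)\mathbb 1(s<t)\,ds$ is 1-Lipschitz and constant on $[2,\infty)$. Since $\sigma_j(u)\ge2$ for $u>3$,
$$e^{-2v(S)}\int_1^2\omega(s)\mathbb 1(V>x_S(s))\,ds=\Phi\Big(\min_{j\in S}\{U_j+\delta_j(U_j)\}\Big)=:\Psi_\delta .$$
By (5), it remains to prove $|(P_n-P)(\Psi_\delta-\Psi_0)|\lesssim|S|L^2/n$, uniformly under (6).

Let $i_j=\lfloor\log_2(1/h_j)\rfloor$. For $0\le i\le i_j$, divide $[0,3]$ into $2^i$ equal cells. On each cell, let $\delta_j^{i}$ be the value of $\delta_j$ at the left endpoint, rounded to a multiple of $1/n$. Outside $[0,3]$ let it vanish. Put $\delta_j^{-1}=0$, and $\delta_j^i=\delta_j^{i_j}$ for $i>i_j$. By (6) and $1/n\le h_j$,
$$|\Psi_{\delta^i}-\Psi_{\delta^{i-1}}|\lesssim\max_{j\in S:\ i\le i_j}\sqrt{h_j2^{-i}}\ \mathbb 1(U_j\le3).$$
This difference is $O(2^{-i})$. Its second moment is $O(2^{-i}\sum_{j\in S}h_jv_j)=O(2^{-i}|S|L/n)$.

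There are $\exp\{O(2^i|S|L)\}$ such differences. Bernstein's inequality therefore bounds all their deviations by $O(|S|L/n)$, except with probability $n^{-10|S|}$. There are $O(L)$ values of $i$.

The remainder after the last step is $O(\sum_{j\in S}h_j\mathbb 1(U_j\le3))$. Since $nv_j\ge L$, we have $P_n(U_j\le3)\lesssim v_j$ for all $j,k$, with probability $1-O(n^{-2})$. The remainder thus has mean $O(|S|L/n)$ under both $P$ and $P_n$. A union bound over $k$, $S$ and $i$ completes the proof. $\square$

For $p\in[0,1]^d$, define the thinned function
$$\ell_p(x)=\sum_S\ \prod_{j\in S}p_j\prod_{j\notin S}(1-p_j)\ \ell(x_S),$$
and define $\widehat\ell_p$ and $\widetilde\ell_p$ in the same way. Given a set $T$ of coordinates, with indicator vector $1_T$, let
$$f_k=4^k\,\ell_{2^{-k}1_T}.$$
In particular, $f_0(x)=\ell(x_T)$. The next lemma is the structural fact behind the estimator: with this normalization, thinning increases convexity.

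**Lemma 2.3.** *The functions $f_k$, $k\ge0$, and $f_k-f_{k-1}$, $k\ge1$, are convex. There exist $g_k\in[0,2^k]^d$ and $p_k\in[0,2^{-k}]^d$ such that, at the point $w$:*

1. *$g_k$ is a subgradient of $f_k$, for $k\ge0$;*
2. *$g_k-g_{k-1}$ is a subgradient of $f_k-f_{k-1}$, for $k\ge1$;*
3. *$g_0$ is a subgradient of $2^k\ell_{p_k}$, for $k\ge1$.*

*Proof.* Taking $g_k$ and $p_k$ to vanish outside $T$, we may suppose that $T$ contains all coordinates. Let $N_r(x)$ be the expected sum of the $\min(r,d)$ largest of the numbers $x_jY_j$. This function is convex. When each coordinate is kept with probability $\rho$, the $r$th largest is the largest kept with probability $\rho(1-\rho)^{r-1}$. Summation by parts gives
$$f_k=\sum_{r\ge1}(1-2^{-k})^{r-1}N_r,$$
with $0^0=1$. The coefficients are nondecreasing in $k$, which proves both convexity assertions.

Order the coordinates by decreasing $w_jY_j$, breaking ties by index. The vector $t_r$ with entries $\mathbb E[Y_j\mathbb 1(j\text{ is among the first }r)]$ lies in $[0,1]^d$ and is a subgradient of $N_r$ at $w$. Hence $g_k=\sum_r(1-2^{-k})^{r-1}t_r$ satisfies assertions 1 and 2.

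Finally, put
$$\gamma_j(p)=\mathbb E\Big[Y_j\prod_{l\text{ before }j}(1-p_l)\Big].$$
Then $(p_j\gamma_j(p))_j$ is a subgradient of $\ell_p$ at $w$. For $k\ge1$, the function $\gamma_j$ is continuous and positive on $[0,2^{-k}]^d$, and $\gamma_j\ge g_{0,j}$. Thus $p\mapsto(2^{-k}g_{0,j}/\gamma_j(p))_j$ maps this cube continuously into itself. Brouwer's theorem provides a fixed point $p_k$, which satisfies assertion 3. $\square$

We can now define the estimator. Call an expression
$$\varphi(x)=a\,\ell_p(x)+a'\ell_{p'}(x)-g\cdot x$$
*admissible at level $k$* if $|a|,|a'|\le4^{k+1}$, $p,p'\in[0,2^{-k}]^d$ and $\|g\|_\infty\le2^{k+1}$. Its empirical version is $\widehat\varphi(z)=a\widehat\ell_p(z)+a'\widehat\ell_{p'}(z)-g\cdot z$. Let $\varepsilon=c_1dL^2/n$, where $c_1$ is a large absolute constant. A curve $z$ *fits* $\varphi$ at level $k$ if
$$\langle\widehat\varphi(z)\rangle_k\le\langle\widehat\varphi(z')\rangle_k+\varepsilon\qquad\text{for all }z'\in H_k(b_3).$$

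We look for curves $z_k\in H_k(b_1)$, $0\le k\le K$, common to all sets $T$. For each $T$ we also look for vectors $g_k\in[0,2^k]^d$ and $p_k\in[0,2^{-k}]^d$. Writing
$$\varphi_k(x)=f_k(x)-g_k\cdot x,\qquad\psi_k(x)=2^k\ell_{p_k}(x)-g_0\cdot x,$$
we require the following, with each curve taken at its own level:

- **(F1)** $z_k$ fits $\varphi_k$, for $0\le k\le K$;
- **(F2)** $z_{k-1}$ fits $\varphi_k-\varphi_{k-1}$, for $1\le k\le K$;
- **(F3)** $z_{k-1}$ and $z_k$ both fit $\psi_k$, for $1\le k\le K$.

Among the solutions, choose one for which $\|\langle z_K\rangle_K-w\|_1$ is within $1/n$ of its infimum. The problem depends only on the ranks of the first $n$ observations. These take finitely many values, so fixing one choice for each value gives a measurable rule. Set
$$\widehat A_T=\big\langle\widetilde\ell_{1_T}(z_0)\big\rangle_0+\sum_{k=1}^K2^k\Big\{\big\langle\widetilde\ell_{p_k}(z_k)\big\rangle_k-\big\langle\widetilde\ell_{p_k}(z_{k-1})\big\rangle_{k-1}\Big\},\tag{7}$$
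truncated to $[0,2]$. If there is no solution, set $\widehat A_T=0$.

**Proposition 2.4.** *Under (A), there is a random point $x^\circ\in D_K$ such that*
$$\mathbb E\|x^\circ-w\|_1\lesssim\sqrt{\frac{2^{-K}d}n}+\frac{dL}n\tag{8}$$
*and, for every $T$,*
$$\mathbb E|\widehat A_T-\ell(x^\circ_T)|\lesssim(K+1)\left(\frac1{\sqrt n}+\frac{dL^2}n\right).\tag{9}$$

*Proof.* Outside the events of Lemmas 2.1 and 2.2, put $x^\circ=w$. This case contributes $O(n^{-2})$ to (9). From now on we work on those events.

Let $S$ contain each $j$ independently with probability at most $2^{-k}$. Since $v_j\le1$ and $2^{-k}(e^{6v_j}-1)\le e^6w_j$,
$$\mathbb Ee^{6v(S)}\lesssim1,\qquad\mathbb E\big[|S|e^{6v(S)}\big]\lesssim2^{-k}d.\tag{10}$$
Let $\varphi$ be admissible at level $k$. We claim that, for $c_1$ large enough, all $z\in H_k(b_3)$ and $y\in D_k$ satisfy
$$\Big|\langle\widehat\varphi(z)\rangle_k-\langle\widehat\varphi(z^y)\rangle_k-\big\{\langle\varphi(Q(z))\rangle_k-\varphi(y)\big\}\Big|\le\varepsilon.\tag{11}$$
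Apply Lemma 2.2 to $Q(z)$ and $Q(z^y)$. By (10), each thinned term has error $O(2^{-k}\cdot4^k\cdot2^{-k}dL^2/n)$. For the linear term take $S=\{j\}$, noting that $\widehat\ell(z_{\{j\}})=z_j+O(1/n)$. Its error is $O(2^{-k}\cdot2^k\cdot dL^2/n)$. Lastly, $\varphi$ is $O(2^k)$-Lipschitz for $\|\cdot\|_1$, so $\langle\varphi(Q(z^y))\rangle_k=\varphi(y)+O(dL/n)$. This proves (11).

If $\varphi$ is minimized at $w$, homogeneity gives $\varphi\ge0=\varphi(w)$. Then (11) shows that $z^w$ fits $\varphi$. Consequently, the curves $z^w$ and the vectors of Lemma 2.3 solve (F1)–(F3).

Consider now the selected solution, and put
$$y_k=\langle Q(z_k)\rangle_k\in D_{k+1},\qquad x^\circ=y_K.$$
All functions in (F1)–(F3) are convex and homogeneous. If $z_k$ fits one of them, say $\varphi$, then Jensen's inequality and (11) give
$$\varphi(y_k)\le\langle\varphi(Q(z_k))\rangle_k\le\varphi(y)+2\varepsilon,\qquad y\in D_k.\tag{12}$$

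Put $\Gamma_k=\varphi_k(x^\circ)-\varphi_k(y_k)$. Use (12) first for (F2), with $y=x^\circ$, and then for (F1), with $y=y_{k-1}$. This yields
$$\Gamma_{k-1}\le\varphi_k(x^\circ)-\varphi_k(y_{k-1})+2\varepsilon\le\Gamma_k+4\varepsilon.$$
Since $\Gamma_K=0$ and $\Gamma_0\ge-2\varepsilon$, we conclude that
$$\ell(x_T^\circ)=f_0(y_0)+g_0\cdot(y_K-y_0)+O((K+1)\varepsilon).\tag{13}$$
Applying (12) to both curves in (F3) gives $|\psi_k(y_k)-\psi_k(y_{k-1})|\le2\varepsilon$, that is,
$$g_0\cdot(y_k-y_{k-1})=2^k\{\ell_{p_k}(y_k)-\ell_{p_k}(y_{k-1})\}+O(\varepsilon).\tag{14}$$
Also, (12) with $y=y_k$ shows that each Jensen gap is at most $2\varepsilon$. Combining this with (13) and (14), expression (7) with $\ell\circ Q$ in place of $\widetilde\ell$ equals $\ell(x_T^\circ)+O((K+1)\varepsilon)$.

Condition on the first $n$ observations. By (4) and the variance of a binomial proportion, at each point of a selected curve the mean absolute difference between $\widetilde\ell(z_S)$ and $\ell(Q(z)_S)$ is $O(e^{6v(S)}/\sqrt n)$. By (10), each of the $2K+1$ terms of (7) therefore has mean absolute error $O(n^{-1/2})$. This proves (9).

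For (8), take $k=K$ and $W_j=\sup_{z\le3v_j}|Q_j(z)-z|$. Comparing the selected solution with $z^w$ gives
$$\|x^\circ-w\|_1\lesssim2^{-K}\sum_jW_j+dL/n.$$
Rényi's representation and Doob's inequality give $\mathbb EW_j\lesssim\sqrt{v_j/n}$. Now use $\sum_j\sqrt{w_j}\le\sqrt d$. $\square$

**Theorem 2.5.** *For all $n,d\ge2$ and $w\in\mathcal S_{d-1}$, there is an estimator $\widehat A$, based on the ranks of $n$ independent observations, such that*
$$\mathbb E|\widehat A-A(w)|\lesssim r_n(w)\log^4n$$
*for every extreme-value copula and all continuous margins. At the barycentre, there is such an estimator with*
$$\mathbb E\left|\widehat A-\frac\theta d\right|\lesssim(\log d)\left(\frac1{\sqrt n}+\frac{d\log^2n}n\right).\tag{15}$$

*Proof.* Bound (15) is trivial if $1/d<c_0L/n$. Otherwise it follows from Proposition 2.4, with $K=\lfloor\log_2d\rfloor$ and $T=\{1,\dots,d\}$.

For general $w$, suppose first that $\max_jw_j\le1/2$. Then $u_0=1/2$, and monotonicity of $q$ gives
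$$r_n(w)\gtrsim n^{-1/2}+\sum_j\min(w_j,1/n).\tag{16}$$
Let $T_K=\{j:c_0L/n\le w_j\le2^{-K}\}$. By (16), discarding the coordinates outside $T_0$ changes $\ell(w)$ by $O(Lr_n(w))$, and $|T_0|/n\lesssim r_n(w)$. Write
$$\ell(w_{T_0})=\sum_K\Delta_K(w),\qquad\Delta_K(x)=\ell(x_{T_K})-\ell(x_{T_{K+1}}).$$
There are $O(L)$ nonempty sets $T_K$. For each of them, apply Proposition 2.4 to the subvector indexed by $T_K$. The difference $\widehat A_{T_K}-\widehat A_{T_{K+1}}$ estimates $\Delta_K(x^\circ)$ with mean absolute error $O(L^3r_n(w))$.

It remains to compare $\Delta_K(x^\circ)$ with $\Delta_K(w)$. Put $S=T_K\setminus T_{K+1}$ and $M=w(S)$. By (1),
$$\Delta_K(x)=\mathbb E\Big(\max_{j\in S}x_jY_j-\max_{l\in T_{K+1}}x_lY_l\Big)_+,$$
where an empty maximum is zero. Integrate the derivative along the segment from $w$ to $x^\circ$. This gives $\Delta_K(x^\circ)-\Delta_K(w)=\sum_j\alpha_j(x_j^\circ-w_j)$ with $|\alpha_j|\le1$. Where the positive part is nonzero, the two maximizing indices satisfy $w_lY_l\le3w_jY_j$, because $w/2\le x\le3w/2$. Thus $\sum_j|\alpha_j|w_j\le4M$.

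Let $\chi(t)=\min\{1,\sqrt{2^{-K}/(nt)}\}$. Since $x^\circ\in D_K$ and $\chi\circ q$ is nonincreasing,
$$|\Delta_K(x^\circ)-\Delta_K(w)|\lesssim\sqrt L\int_0^{\min(4M,1)}\chi(q(u))\,du\le8\sqrt L\int_0^{M/2}\chi(q(u))\,du.$$
For $u<M$ we have $q(1-u)>2^{-K-1}$, so the last expression is $O(\sqrt L\,r_n(w))$. Summing over $K$ proves the bound in this case.

Suppose now that $w_1>1/2$. Then
$$r_n(w)\asymp\sum_{j\ge2}\min\big(w_j,\sqrt{w_j/n}\big)\ge u_0/\sqrt n.$$
Put $H(x)=\ell(x)-x_1$ and $\pi(x)=e^{-x_1}(1-e^{-H(x)})$. Thus $\pi(x)$ is the probability that $V_{i,1}>x_1$ and $V_{i,j}\le x_j$ for some $j\ge2$. Let $\widehat\pi$ be the frequency of this event in the second half of the sample, at $x=Q(w)$.

We have $Q_j(w_j)=0$ if $w_j<1/n$, and $\mathbb E|Q_j(w_j)-w_j|\lesssim\sqrt{w_j/n}$ otherwise. The conditional variance of $\widehat\pi$ is at most $\sum_{j\ge2}Q_j(w_j)/n$. Hence $\mathbb E|\widehat\pi-\pi(Q(w))|\lesssim r_n(w)$.

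The function $x_1\mapsto H(x_1,w_2,\dots,w_d)$ is convex and nonincreasing, with values in $[0,u_0]$. Its chords through $w_1$ therefore have slope at most $u_0/w_1$ in absolute value. It follows that
$$|\pi(x)-\pi(w)|\lesssim u_0|x_1-w_1|+\sum_{j\ge2}|x_j-w_j|.$$
So $\mathbb E|\widehat\pi-\pi(w)|\lesssim r_n(w)$. Since $e^{-w_1}-\pi(w)=e^{-A(w)}\ge e^{-1}$, the estimator $-\log\max(e^{-w_1}-\widehat\pi,\,e^{-1})$ has risk $O(r_n(w))$. $\square$

## 3. LOWER BOUNDS AND COMPARISON

The sample size is again $n$. We use priors with matching moments, following Lepski *et al.* ([14]), Cai and Low ([2]) and, for Poisson observations, Jiao *et al.* ([13]).

Let $m=\lceil c_2\log(nd)\rceil$, with $c_2$ a large absolute constant. Let $B+m$ be binomial with parameters $2m$ and $1/2$. Then $\mathbb EB^2=m/2$ and $\mathbb P(B=0)\asymp m^{-1/2}$. Summation by parts gives
$$\mathbb E[(-1)^BB^r]=0\quad(0\le r<2m),\qquad-\mathbb E[(-1)^B\max(B,0)]=4^{-m}\binom{2m-2}{m-1}\asymp m^{-1/2}.\tag{17}$$
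For $\sigma=\pm1$, let $B^{(\sigma)}$ have the law of $B$ given $(-1)^B=\sigma$. Each conditioning event has probability $1/2$.

**Lemma 3.1.** *Let $\lambda_t$, for complex $|t|\le R$, be integrable functions that are pointwise holomorphic in $t$, positive for real $t$, and satisfy $\int|\lambda_t-\lambda_0|^2/\lambda_0\le1$. For real $t$, let $\Pi_t$ be the law of the Poisson process with intensity $\lambda_t$. If $0<\tau\le R/(2m)$, the two mixtures $\mathbb E\Pi_{\tau B^{(\sigma)}}$ are at total variation distance $O(4^{-m})$.*

*Proof.* The likelihood ratio
$$\Lambda_t=e^{-\int(\lambda_t-\lambda_0)}\prod_i\frac{\lambda_t(x_i)}{\lambda_0(x_i)}$$
is holomorphic in $t$. Under $\Pi_0$, we have $\mathbb E|\Lambda_t|^2=\exp\int|\lambda_t-\lambda_0|^2/\lambda_0\le e$. By Cauchy's formula, its $r$th Taylor coefficient has $L^1(\Pi_0)$ norm at most $\sqrt e\,R^{-r}$. By (17), the distance is $O(\sum_{r\ge2m}(\tau m/R)^r)=O(4^{-m})$. $\square$

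Our copulas come from shock models. Take finitely many independent homogeneous Poisson processes on $(0,\infty)$. Each point $s$ carries an independent mark, whose law depends only on the process. The mark produces finitely many shocks, at times $sU_l$ on coordinates $j_l$. Let $Z_j$ be the time of the first shock on $j$.

A process of rate $\lambda$ contributes $\lambda\,\mathbb E\max_l(x_{j_l}/U_l)$ to $-\log\mathbb P(Z>x)$. This is homogeneous in $x$, so $-Z$ has an extreme-value copula. If each $Z_j$ has rate $w_j$, then $A(w)=-\log\mathbb P(Z_j>1\text{ for all }j)$. Shocks from a process acting on one fixed coordinate are called *private*. Coordinates of weight zero are taken independent of the others and ignored.

The first construction explains the term $d/n$. It uses an oscillation that can be seen only in the far tail, where the unknown margins can reverse its sign. The oscillation is hidden elsewhere by placing signed binomial weights on perfect squares, a device similar to the dual polynomial of Špalek ([18]).

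**Proposition 3.2.** *If $w\in\mathcal S_{d-1}$ and $w_1\ge\dots\ge w_d$, then*
$$R_n(w)\gtrsim m^{-17/2}\sum_{j\ge3}\min(w_j,1/n).$$
*There are two extreme-value copulas whose values $A(w)$ differ by at least this order and whose rank matrices have laws at total variation distance at most $1/(nd)$.*

*Proof.* Consider the sets of coordinates $I=\{1,4,7,\dots\}$ and $J=\{3,6,9,\dots\}$. Then $w(I)\ge\max(1/3,w(J))$. Put
$$\kappa=\frac1{2m},\qquad s_0=48m^4,\qquad y_0=4ms_0,\qquad\Omega_j=c_3m\sqrt{y_0\max(nw_j,1)},$$
with $c_3$ a large absolute constant. Let $G$ have density $ge^{-g}$ on $(0,\infty)$. For $j\in J$, choose $\omega_j\in[\Omega_j,2\Omega_j]$ such that
$$\mathbb E\cos(\omega_j\log G)=\operatorname{Re}\Gamma(2+i\omega_j)=0.$$
This is possible because, by Stirling's formula, the continuous argument of $\Gamma(2+i\omega)$ is asymptotic to $\omega\log\omega$.

*The two copulas.* For $\sigma=\pm1$ and $j\in J$, take a process of rate $\kappa w_j$. Mark each point by a pair $(\beta,g)$ with density
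$$\mathbb P(B=\beta)\,ge^{-g}\Big\{1+\frac\sigma2(-1)^\beta\cos(\omega_j\log g)\Big\}.\tag{18}$$
The margins of (18) are the laws of $B$ and $G$. The point $s$ produces:

- a shock on $j-1$ at time $s$;
- a shock on $j$ at time $sg$;
- $\beta^2$ further shocks, at independent uniform times in $[s/2,s]$, each falling independently on $i\in I$ with probability $w_i/w(I)$.

Coordinates $j-1$ and $j$ each receive rate $\kappa w_j$, as $\mathbb E(1/G)=1$. Coordinate $i\in I$ receives rate at most $2\kappa w_i\mathbb EB^2=w_i/2$. None of these rates depends on $\sigma$. Add private shocks so that every $Z_j$ has rate $w_j$, and call the resulting Pickands functions $A_\sigma$.

*Their separation.* Let $B$, $G$ and uniform variables $U_l$ on $[1/2,1]$ be independent, and put $U=\min(1,U_1,\dots,U_{B^2})$. Then
$$A_1(w)-A_{-1}(w)=\kappa\sum_{j\in J}w_j\,\mathbb E\frac{(-1)^B\cos(\omega_j\log G)}{\min(G,U)}.\tag{19}$$
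For $\mu\in[1/2,1]$, the function $y\mapsto e^{2y-e^y}\max(e^{-y},1/\mu)$ is continuous and piecewise smooth. Its derivative jumps by $\mu e^{-\mu}$ at $\log\mu$. Three integrations by parts give, uniformly in $\mu$,
$$\mathbb E\frac{\cos(\omega\log G)}{\min(G,\mu)}=-\omega^{-2}\mu e^{-\mu}\cos(\omega\log\mu)+O(\omega^{-3}).$$
If $B=0$, then $U=1$. Given a nonzero value of $B$, the variable $U$ has a monotone density on $[1/2,1]$, bounded by $2B^2$. Another integration by parts then gives $\mathbb E[Ue^{-U}\cos(\omega\log U)\mid B]=O(B^2/\omega)$.

The $j$th expectation in (19) is therefore $-e^{-1}\omega_j^{-2}\mathbb P(B=0)+O(m\omega_j^{-3})$. Since $\omega_j^2\asymp m^7\max(nw_j,1)$, the first term dominates, and
$$A_{-1}(w)-A_1(w)\gtrsim m^{-17/2}\sum_{j\in J}\min(w_j,1/n)\gtrsim m^{-17/2}\sum_{j\ge3}\min(w_j,1/n).\tag{20}$$

*Removing the oscillation for $s>s_0$.* By (17),
$$\mathbb E[(-1)^Bz^{B^2}]=\sum_{r\ge m}a_r(z-1)^r,\qquad|a_r|\le m^{2r}/r!.$$
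The first difference of the Poisson($\lambda$) probabilities has $\ell^1$ norm at most $\lambda^{-1/2}$. Writing this law as an $r$-fold convolution, we see that its $r$th difference has norm at most $(r/\lambda)^{r/2}\le r!\,\lambda^{-r/2}$. Hence, if $N$ is an independent Poisson($\lambda$) variable and $\lambda\ge4m^4$,
$$\sum_l\big|\mathbb E[(-1)^B\mathbb 1(N+B^2=l)]\big|\le2(m^2/\sqrt\lambda)^m.\tag{21}$$

The private shocks on each $i\in I$ include a Poisson process of rate $w_i/2$. The number of points of these processes in $[s/2,s]$ is Poisson with mean at least $s/12$. Their times and coordinates have exactly the law of the $\beta^2$ further shocks. Thus, for $s>s_0$, the signed law of the further shocks, weighted by $(-1)^\beta\mathbb P(B=\beta)$ and superposed on the private shocks, has norm at most $2^{1-m}(s_0/s)^{m/2}$ by (21).

For finite measures $\nu_0,\nu_1$ of equal mass on shock configurations, the compound Poisson laws satisfy
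$$\mathrm{CP}(\nu_1)-\mathrm{CP}(\nu_0)=\int_0^1(\nu_1-\nu_0)*\mathrm{CP}\big((1-t)\nu_0+t\nu_1\big)\,dt,$$
where $*$ denotes superposition. Apply this to the points $s\in(s_0,s_1]$, with and without the cosine term in (18), and superpose the private shocks. Then let $s_1\to\infty$. The probability that a point beyond $s_1$ produces a first shock tends to zero. Deleting the cosine term for all $s>s_0$ therefore changes the law of $Z$ in total variation by
$$O\Big(\int_{s_0}^\infty2^{-m}(s_0/s)^{m/2}\,ds\Big)=O(s_02^{-m}).$$

*Random margins.* Put
$$\phi_t(y)=y+(e^t-1)\min\{y,(2y_0-y)_+\}.$$
For real $|t|\le1/8$ this is an increasing bijection of $[0,\infty)$. It equals $e^ty$ on $[0,y_0]$ and $y$ on $[2y_0,\infty)$.

Under hypothesis $\sigma$, draw independent variables $t_j$, $j\in J$, distributed as $\pi B^{(\sigma)}/\omega_j$. They are drawn once for the whole sample, and $|t_j|\le1/8$. Report $-\phi_{t_j}^{-1}(Z_j)$ for $j\in J$ and $-Z_j$ otherwise. This changes the margins and preserves the copula.

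Describe a shock on $j\in J$ by its transformed time $y$, so that its original time is $\phi_{t_j}(y)$. Delete the cosine term also when $s\le s_0$ and $y>y_0$. This requires $g>2m$, so it changes the intensity by $O(s_02^{-m})$ in $L^1$ per observation. Where the term remains, $g=e^{t_j}y/s$. By the choice of $t_j$,
$$\sigma\cos(\omega_j\log g)=\cos(\omega_j\log(y/s)).$$
The hypothesis now enters only through the law of the $t_j$.

Indeed, with $t=t_j$, the marked points $(s,y,\beta)$ of one observation have intensity
$$\kappa w_j\mathbb P(B=\beta)\,\frac{\phi_t(y)\phi_t'(y)}{s^2}\,e^{-\phi_t(y)/s}\Big\{1+\frac{(-1)^\beta}2\cos\Big(\omega_j\log\frac ys\Big)\mathbb 1(s\le s_0,\,y\le y_0)\Big\}.$$
The private shocks on $j$ have intensity $(1-\kappa)w_j\phi_t'(y)$. For $y>2y_0$, neither depends on $t$.

Let $\lambda_t$ consist of these two intensities on $y\le2y_0$, for all $n$ observations. For complex $|t|\le1/8$, the first satisfies
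$$|\lambda_t/\lambda_0-1|\lesssim|t|(1+y/s)e^{y/(4s)},$$
and the second satisfies $|\lambda_t/\lambda_0-1|\lesssim|t|$. Using $y/s$ as a variable of integration, we find
$$\int|\lambda_t-\lambda_0|^2/\lambda_0\lesssim nw_jy_0|t|^2.$$
For $c_3$ large, Lemma 3.1 applies with $\tau=\pi/\omega_j$ and $R=2m\tau$.

These mixed processes are independent over $j$. The modified sample is obtained from them by a randomization that depends on neither $\sigma$ nor the $t_j$. The two original mixtures of sample laws are therefore at total variation distance
$$O(ns_02^{-m}+d4^{-m}),$$
which is at most $1/(nd)$ for $c_2$ large. Together with (20), this proves the risk bound. The assertion about ranks follows because their law does not depend on the margins. $\square$

The second construction accounts for unequal weights. A heavy coordinate stops being informative while the light ones are still in their far tail. What remains is a problem of the type studied by Jiao *et al.* ([13]).

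**Proposition 3.3.** *For $w\in\mathcal S_{d-1}$ and $0<u<u_0$,*
$$R_n(w)\gtrsim m^{-2}u\rho(u),\qquad\text{where }\ \rho(u)=\min\left\{1,\sqrt{\frac{q(1-u)}{nq(u)}}\right\}.$$

*Proof.* Put $a=q(1-u)$ and $b=q(u)$. Let $J$ and $I$ consist of the coordinates whose intervals meet $(0,u]$ and $[1-u,1]$, respectively. They share at most one coordinate. If they share one, the remaining coordinates have total weight greater than $u$. We can then delete it from one of the two sets and leave weight at least $u/2$ there. Thus $I$ and $J$ are disjoint, both have weight at least $u/2$, and $w_i\ge a$ on $I$ while $w_j\le b$ on $J$.

Let $\kappa=u/(4w(J))\le1/2$. For $j\in J$ and $|t_j|\le1/2$, take three processes:

- simultaneous shocks on $j$ and on a random coordinate of $I$, at rate $\kappa w_j(1+t_j)$;
- private shocks on $j$, at rate $(1-\kappa)w_j(1+t_j)$;
- shocks on a random coordinate of $I$ alone, at rate $\kappa w_j(1-t_j)$.

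The random coordinate is $i$ with probability $w_i/w(I)$. Each $i\in I$ receives total rate $uw_i/(2w(I))\le w_i$, whatever the $t_j$. Add private shocks so that $Z_i$ has rate $w_i$ for every $i\notin J$. For $j\in J$, the rate of $Z_j$ is $w_j(1+t_j)$, so its threshold in the computation of $A(w)$ is $1/(1+t_j)$. This gives
$$A(w)=\text{constant}+\kappa\sum_{j\in J}w_j\max(-t_j,0).\tag{22}$$

Let $s_0=m/a$. For $j\in J$, report $-Z_j$ if $Z_j\le s_0$, and $-s_0-(1+t_j)(Z_j-s_0)$ otherwise. For $i\notin J$, report $-Z_i$. Except with probability $nde^{-m}$, all $Z_i$ with $i\in I$ are at most $s_0$, in all $n$ observations. Given the processes up to time $s_0$, the reported overshoots on $J$ are independent exponentials of rates $w_j$. Up to total variation $nde^{-m}$, the sample is thus a fixed randomization of the processes on $(0,s_0]$.

For the three processes associated with $j$, over all observations,
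$$\int|\lambda_t-\lambda_0|^2/\lambda_0=(1+\kappa)ns_0w_j|t|^2.$$
Lemma 3.1 applies with $R=\frac12\min\{1,\sqrt{a/(nmb)}\}$ and $\tau=R/(2m)$. Draw the $t_j$ independently with the law of $\tau B^{(\sigma)}$. The two mixtures of sample laws are at total variation distance $O(nde^{-m})$.

By (17) and (22), the two prior means of $A(w)$ differ by order $u\tau m^{-1/2}$. All its values lie in an interval of length at most $u\tau m$, to which any estimator may be truncated. The two means of the estimator then differ by $O(u\tau m\,nde^{-m})$. For $c_2$ large, one of its two Bayes risks is therefore $\gtrsim u\tau m^{-1/2}\gtrsim m^{-2}u\rho(u)$. $\square$

**Theorem 3.4.** *For all $n,d\ge2$ and $w\in\mathcal S_{d-1}$,*
$$R_n(w)\gtrsim r_n(w)/\log^9(nd).$$

*Proof.* We may assume $u_0>0$. Since $n^{-1/2}\le\rho\le1$ on $(0,u_0)$, splitting the integral at $u_0/n$ and using Proposition 3.3 gives
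$$\int_0^{u_0}\rho(u)\,du\lesssim(\log n)\sup_{u<u_0}u\rho(u)\lesssim m^3R_n(w).$$
It remains to bound $\int_0^{u_0}\min\{1,1/(nq(u))\}\,du$. Order the weights decreasingly. If $w_1>1/2$, then $q(1-u)=w_1$ and the integrand is $O(\rho(u))$. Otherwise $u_0=1/2$, and the integral is at most
$$2/n+\sum_{j\ge3}\min(w_j,1/n).$$
The first term is $O(\int_0^{u_0}\rho)$. The second is $O(m^{17/2}R_n(w))$ by Proposition 3.2. $\square$

Theorems 2.5 and 3.4 prove (2).

We finish with a direct calculation showing that the classical estimators do not satisfy (15). Take the asymmetric logistic function $\ell(x)=(\|x\|_1+\|x\|_2)/2$, and let $A\ge1/2$ be its value at the barycentre. The partial derivatives $\dot C_j$ are continuous on $\{0<u_j<1\}$. For fixed $d$, the error of the FF estimator multiplied by $\sqrt n$ therefore converges in law to
$$-(1+A)^2\int_0^\infty\Big\{\zeta(e^{-s/d},\dots,e^{-s/d})-Ae^{-sA+s/d}\sum_{j=1}^d\zeta_j(e^{-s/d})\Big\}e^{-s}\,ds$$
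(Ferreira [6], Proposition 2.1; Marcon *et al.* [15], Theorem 2.4). Here $\zeta$ is the $C$-Brownian bridge and the $\zeta_j$ are its margins.

The first term in the braces contributes a variable of bounded variance. All covariances between $\zeta_j(e^{-s/d})$ and $\zeta_l(e^{-t/d})$ are nonnegative, and they are $\gtrsim1/d$ for $s,t\in[1,2]$. Summing over the $d^2$ pairs shows that the limit has variance $\gtrsim d$ for large $d$. The same calculation applies to the limits of the Pickands and CFG estimators (Gudendorf and Segers [11], Theorem 1), where the weight $e^{-s}$ is replaced by $1$ and $1/s$.

Hence, for large fixed $d$ and $n\to\infty$, the worst-case risk of these three estimators is $\gtrsim\sqrt{d/n}$. That of (7) is $O((\log d)/\sqrt n)$.

## 4. DISCUSSION

The cost of unknown margins depends on the point at which the Pickands function is evaluated, and $r_n(w)$ separates it into two parts. The term $1/(nq(u))$ reflects dependence that is visible only in the far tail. The square-root term contains the parametric rate and grows with the imbalance between heavy and light coordinates. For the extremal coefficient there is no imbalance. The factor $\sqrt d$ in the worst-case asymptotic error of the moment estimators can then be replaced by $\log d$.

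The results have several limits. The logarithmic factors in (2) do not match. The loss is the absolute error for $A(w)$, and we have not determined the relative error for $\theta$ when $\theta$ is much smaller than $d$. The upper bound uses exact max-stability at all levels, so it does not cover distributions that are only in a domain of attraction. Estimates at different points need not form a Pickands function. Finally, (F1)–(F3) define a large nonconvex feasibility problem, and we do not know whether the same rate can be attained in polynomial time.
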